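\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\theoremstyle{remark}
\newtheorem{Conc}[Def]{Conclusion}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\Sq}{\mathbb{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bak}{Bakushinski{\u\i}}

\begin{document}

\title{\textbf{Necessary and sufficient noise conditions\\ for the statistical \Bak{} veto}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} Becker showed that the \Bak{} veto holds for the class of all noise distributions and fails for Gaussian white noise, and asked what happens for other classes. For classes closed under convergence in distribution we prove that a purely data driven convergent regularization in her sense exists if and only if the noise almost surely avoids the range of the operator. For arbitrary classes we find a doubling condition which is necessary and sufficient both for parameter choices that tend to zero near exact data and for methods that work with finite data. Under this condition a variant of quasi-optimality converges. Every single distribution satisfies it, and so does the class of all stationary noises. On the other hand, every measurable method fails for a generic Gaussian distribution, even if this distribution stays fixed as the noise level tends to zero.
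\end{quote}

\section{Introduction}

We study the reconstruction of a signal from one observation $Y_\delta=y+\delta\Xi$ of its image $y$ under a compact operator $T$ with nonclosed range. The noise $\Xi$ is random and its level $\delta$ is unknown. For deterministic noise the \Bak{} veto \cite{Bak} says that no method which ignores $\delta$ converges in the worst case.

\medskip
Becker \cite{Becker} defined convergence with respect to a class $\W$ of noise distributions, within which the distribution may vary as $\delta\to0$. Her main result \cite[Theorem 4.1]{Becker} treats two extremes. The veto holds for the class of all centered Hilbert-space processes, and for certain large subclasses. It fails for some single distributions, her example being Gaussian white noise with H\"older continuous data. She closes by asking for which other classes the veto holds.

\medskip
Several sufficient conditions for convergence are known. Bauer and Rei\ss{} \cite{BR} proved that quasi-optimality on a subsampled set of cut-off levels is rate optimal on average over Gaussian signals and noise. Glasko and Kriksin \cite{GK} and Kindermann and Neubauer \cite{KN} obtained convergence by restricting deterministic noise, in the latter case by a condition of Muckenhoupt type; see also \cite{KR}. Kindermann, Pereverzyev and Pilipenko \cite{KPP} verified this condition almost surely for certain independent noises and mildly ill-posed problems, and showed that it fails almost surely in a severely ill-posed Gaussian model. Harrach, Jahn and Potthast \cite{HJP} avoid the veto by repeating the measurement. For a single measurement, Jahn \cite{Jahn} proved that a modified heuristic discrepancy principle converges in probability for every compact operator and white noise with a fixed unknown distribution. He also showed that this rule can diverge in mean square.

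\medskip
Here we give conditions which are both necessary and sufficient. They need no assumption on the decay of the singular values, the smoothness of the signal or the dependence structure of the noise. For closed classes we answer Becker's question completely, with her definition of a convergent regularization. For arbitrary classes we answer it for two natural types of methods. We also strengthen the negative half of her theorem: the veto persists when the unknown distribution is Gaussian and does not vary with $\delta$.

\medskip
Section \ref{sec:classic} fixes the notation for regularization schemes. The statistical setting and the notions of convergence follow in sections \ref{sec:setting} and \ref{sec:methods}. In section \ref{sec:doubling} we introduce the doubling condition, on which our approach rests. The main result, theorem \ref{thm:main}, is stated and proved in section \ref{sec:veto}, where we also show that its restrictions cannot be dropped.

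\section{Classic inverse problems}\label{sec:classic}

Let $T:\mathbb H_1\to\mathbb H_2$ be a compact linear operator between real separable Hilbert spaces, with nonclosed range $\mathcal R(T)$ and generalized inverse $T^+$. Its singular system is $\{(s_j;v_j,u_j)\}_{j\ge1}$, where $s_j>0$ decreases to zero.

\begin{Not}[Sequence space]
Let $\Sq:=\mathbb R^{\mathbb N}$ carry the product topology and let $e_j$ be the unit sequences. For $z\in\Sq$ we write
\[
\|z\|:=\Big(\sum_j z_j^2\Big)^{1/2}\in[0,\infty],\qquad d(z):=\min\{1,\|z\|\},\qquad V_n(z):=\|P_nz\|,
\]
where $P_nz:=(z_1,\dots,z_n,0,\dots)$. The functions $V_n$ are continuous and increase to $\|\cdot\|$. Closed balls of $\ell^2$ are compact in $\Sq$.
\end{Not}

We represent $y\in\mathbb H_2$ by the sequence $z=(\langle y,u_j\rangle/s_j)_j$. By Picard's criterion $y\in\mathcal D(T^+)$ if and only if $z\in\ell^2$, and then $T^+y=\sum_jz_jv_j$. Thus $\ell^2$ stands both for the signals and for the exact data. A regularization operator $F_\alpha(T^*T)T^*$ becomes
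\[
R_\alpha z=(q_j(\alpha)z_j)_j,\qquad q_j(\alpha):=s_j^2F_\alpha(s_j^2).
\]

\begin{Ass}\label{ass:R}
The functions $q_j$ are Borel measurable with $\lim_{\alpha\to0}q_j(\alpha)=1$. There are $\bar\alpha>0$ and $\gamma\ge1$ such that $|q_j(\alpha)|\le\gamma$ for all $j$ and all $\alpha\le\bar\alpha$. Moreover,
\begin{equation}\label{eq:HS}
\sum_j q_j(\alpha)^2s_j^{-2}<\infty\qquad\text{for all }\alpha>0.
\end{equation}
\end{Ass}

\begin{Ex}
Spectral cut-off satisfies the assumption for every $T$. In \cite{Becker} the operator is Hilbert-Schmidt and each $F_\alpha$ is bounded, which gives (\ref{eq:HS}). So the schemes considered there, such as Tikhonov regularization, are covered.
\end{Ex}

\begin{Rem}[Exact data]\label{rem:zero}
The classic definition of a parameter choice requires that the parameter tends to zero as the data approach exact data, see \cite[Definition 3.1]{EHN} and \cite[section 2.1]{Becker}. A purely data driven choice with this property vanishes at exact data. We therefore also define $q_j(0):=1$, that is, $R_0z:=z$.
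\end{Rem}

\section{Statistical inverse problems}

\subsection{Statistical setting}\label{sec:setting}

\begin{Not}[Observation model]
Let $y\in\mathcal D(T^+)$ be represented by $x\in\ell^2$ and put $\Xi_j:=\langle\Xi,u_j\rangle$. The coefficients of $Y_\delta=y+\delta\Xi$, divided by $s_j$, form the observation
\[
Z_\delta=x+\delta\zeta,\qquad \zeta_j:=\Xi_j/s_j,\qquad\delta>0.
\]
We describe the noise by the distribution $\mu$ of $\zeta$ on $\Sq$. So $\mu(\ell^2)$ is the probability that the noise has the coefficients of an element of $\mathcal R(T)$.
\end{Not}

\begin{Def}[Classes of distributions]
Let $\Pc$ be the set of Borel probability measures $\mu$ on $\Sq$ with $\E_\mu[\Xi_j^2]\le1$ for all $j$. A \emph{class} is a nonempty set $\W\subseteq\Pc$. It is \emph{closed} if it is closed under weak convergence, that is, under convergence of all finite-dimensional distributions.
\end{Def}

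The set $\Pc$ covers all centered Hilbert-space processes with $\|\mathrm{Cov}_\Xi\|\le1$ and all random variables with $\E\|\Xi\|_{\mathbb H_2}^2\le1$, which are the normalizations of \cite{Becker}. For every $\mu\in\Pc$ we have
\begin{equation}\label{eq:tight}
\E_\mu[V_n^2]\le n s_n^{-2}\quad\text{and}\quad\mu(C_l)\ge1-l^{-2},\quad\text{where } C_l:=\{z: s_j|z_j|\le l2^j\text{ for all }j\}.
\end{equation}
The sets $C_l$ are compact and second moments are lower semicontinuous in $\mu$. Hence $\Pc$ is compact and metrizable by Prokhorov's theorem. By the portmanteau theorem, $\mu\mapsto\mu(A)$ is upper semicontinuous for closed $A$. Both theorems can be found in \cite{Bill}.

\subsection{Purely data driven methods}\label{sec:methods}

All methods below may depend on $T$ and $\W$, but not on $x$, $\delta$ or the actual distribution $\mu\in\W$.

\begin{Def}[Convergent method]\label{def:conv}
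A \emph{method} is a Borel map $S:\Sq\to\Sq$. It is \emph{convergent w.r.t.\ $\W$} if
\[
\lim_{\delta\to0}\ \sup_{\mu\in\W}\ \mu\big(\|S(x+\delta\zeta)-x\|>\epsilon\big)=0\qquad\text{for all }x\in\ell^2,\ \epsilon>0 .
\]
\end{Def}

\begin{Def}[Parameter choice]
A \emph{parameter choice} is a Borel function $\alpha:\Sq\to[0,\infty)$. We write $(R,\alpha)$ for the method $z\mapsto R_{\alpha(z)}z$.
\begin{compactenum}
\item The choice is \emph{positive} if $\alpha(z)>0$ for all $z$.
\item A \emph{data space} for $\W$ is a metrizable topological vector space $\mathbb D\supseteq\ell^2$, continuously embedded in $\Sq$, which has compact subsets $D_l$ with $\inf_{\mu\in\W}\mu(D_l)\to1$. The choice is \emph{proper} if there is a data space $\mathbb D$ such that $\alpha(z^{(i)})\to0$ whenever $z^{(i)}$ converges in $\mathbb D$ to an element of $\ell^2$.
\end{compactenum}
\end{Def}

\begin{Rem}
The convergent pairs $(R,\alpha)$ with positive $\alpha$ are the purely data driven convergent statistical regularizations of \cite[section 3.2]{Becker}. Properness is the classic requirement of remark \ref{rem:zero}. By (\ref{eq:tight}) the space $\Sq$ is always a data space. If the noise distributions are uniformly tight in $\mathbb H_2$, one may also use the usual data norm $(\sum_js_j^2z_j^2)^{1/2}$.
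\end{Rem}

In practice only finitely many coefficients are observed. Their number must not be coupled to $\delta$, because it would then reveal the noise level. We ask that the reconstruction be accurate once there are enough coefficients, and that it stay accurate as more are added.

\begin{Def}[Finite data method]
A \emph{finite data method} is a sequence of Borel maps $S_n:\Sq\to\ell^2$ with $S_n(z)=S_n(P_nz)$. It is \emph{convergent w.r.t.\ $\W$} if
\[
\lim_{\delta\to0,\,N\to\infty}\ \sup_{\mu\in\W}\ \mu\Big(\sup_{n\ge N}\|S_n(x+\delta\zeta)-x\|>\epsilon\Big)=0\qquad\text{for all }x\in\ell^2,\ \epsilon>0 .
\]
\end{Def}

\begin{Rem}[Averaging]\label{rem:avg}
Let $X$ be a random element of $\ell^2$, independent of the noise. Convergence of $S$, respectively of $(S_n)$, implies
\[
\sup_{\mu\in\W}\E\, d\big(S(X+\delta\zeta)-X\big)\to0,\qquad\text{respectively}\qquad
\sup_{\mu\in\W}\E\sup_{n\ge N} d\big(S_n(X+\delta\zeta)-X\big)\to0 .
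\]
To see this, take arbitrary sequences $\mu_k\in\W$, $\delta_k\to0$, $N_k\to\infty$, condition on $X$ and apply dominated convergence.
\end{Rem}

\subsection{The doubling condition}\label{sec:doubling}

\begin{Rem}[Main idea]
The noise in the truncated solution $P_nZ_\delta$ has norm $\delta V_n(\zeta)$. If this norm doubles between two truncation levels, it is bounded by the noise between these levels, which can be observed up to a tail of $x$. Bounding the propagated noise by an observable functional is the principle behind \cite{GK,KN}. We allow arbitrarily large gaps between the levels and an additive random defect. These two relaxations make the condition necessary.
\end{Rem}

\begin{Def}[Doubling condition]
A \emph{grid} is a sequence of positive integers $n_1<n_2<\dots$. Its \emph{defect} is
\[
\Phi(z):=\sup_{k\ge1}\big(2V_{n_k}(z)-V_{n_{k+1}}(z)\big)_+\in[0,\infty].
\]
The class $\W$ satisfies the \emph{doubling condition} if for some grid
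\begin{equation}\label{eq:D}\tag{D}
\lim_{M\to\infty}\ \sup_{\mu\in\W}\ \mu(\Phi>M)=0 .
\end{equation}
\end{Def}

We call a set $K\subseteq\Sq$ \emph{tame} if it is compact and $K\cap\ell^2$ is bounded in $\ell^2$.

\begin{Lem}\label{lem:tame}\hfill
\begin{compactenum}
\item For any tame sets $K_1,K_2,\dots$ there is a grid whose defect is bounded on each $K_l$.
\item A class $\W$ satisfies \eqref{eq:D} if and only if there are tame sets $K_l$ with $\inf_{\mu\in\W}\mu(K_l)\to1$.
\end{compactenum}
\end{Lem}

\begin{proof}
(1) Choose $M_l>0$ with $\|h\|<M_l$ for all $h\in K_l\cap\ell^2$. For fixed $l$ and $n$ the compact sets
\[
\{z\in K_l: V_n(z)\ge M_l,\ V_m(z)\le2V_n(z)\},\qquad m>n,
\]
decrease with $m$. A common point would lie in $K_l\cap\ell^2$ and have norm at least $M_l$. So there is $g_l(n)>n$ such that they are empty for $m\ge g_l(n)$. Put $n_1:=1$ and $n_{k+1}:=\max_{l\le k}g_l(n_k)$.

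Let $z\in K_l$ and note that always $2V_{n_k}-V_{n_{k+1}}\le V_{n_k}$. For $k\ge l$ we have either $V_{n_k}(z)<M_l$ or $V_{n_{k+1}}(z)>2V_{n_k}(z)$. For $k<l$ we have $V_{n_k}(z)\le V_{n_l}(z)$. Hence $\Phi(z)\le\max\{M_l,\sup_{K_l}V_{n_l}\}<\infty$.

(2) If such sets exist, (1) gives \eqref{eq:D}. Conversely, $\Phi$ is lower semicontinuous, and letting $k\to\infty$ shows that $\Phi(h)\ge\|h\|$ for $h\in\ell^2$. So the sets $K_l:=C_l\cap\{\Phi\le l\}$ are tame, and \eqref{eq:D} and (\ref{eq:tight}) give the claim.
\end{proof}

\begin{Conc}\label{conc:finite}
Every single distribution $\mu$ satisfies \eqref{eq:D}. Indeed, the union of a closed ball of $\ell^2$ and a compact subset of $\Sq\setminus\ell^2$ is tame, and by inner regularity its measure can be made arbitrarily close to one. Finite unions of tame sets are tame, so every finite class satisfies \eqref{eq:D}. By the portmanteau theorem \eqref{eq:D} passes from a class to its closure. Finally, countably many classes which satisfy \eqref{eq:D} do so with a common grid, by part (1) of the lemma.
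\end{Conc}

Since $\Phi\ge\|\cdot\|$ on $\ell^2$, the doubling condition implies that the noise is bounded in probability on the event that it lies in the range:
\begin{equation}\label{eq:B}\tag{B}
\lim_{M\to\infty}\ \sup_{\mu\in\W}\ \mu(M<\|\zeta\|<\infty)=0 .
\end{equation}
For closed classes there are two partial converses.

\begin{Prop}[Closed classes]\label{prop:closed}
Let $\W$ be closed.
\begin{compactenum}
\item If there is $M>0$ with $\mu(M\le\|\zeta\|<\infty)=0$ for all $\mu\in\W$, then \eqref{eq:D} holds. If moreover $\Xi_j^2$ is uniformly integrable over $\W$ for each $j$, the grid can be chosen with $\sup_{\mu\in\W}\E_\mu[\Phi^2]<\infty$.
\item If $\mu(\ell^2)\in\{0,1\}$ for all $\mu\in\W$, then \eqref{eq:B} implies \eqref{eq:D}.
\end{compactenum}
\end{Prop}

\begin{proof}
For $M>0$ and $m>n$ let $A_{n,m}:=\{V_n\ge M,\ V_m\le2V_n\}$. These closed sets decrease with $m$, and their intersection lies in $\{M\le\|z\|<\infty\}$. If the latter set is null for all members of a closed set $\mathcal V\subseteq\Pc$, then
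\begin{equation}\label{eq:dini}
\lim_{m\to\infty}\ \sup_{\mu\in\mathcal V}\mu(A_{n,m})=0\qquad\text{for each }n.
\end{equation}
This holds because for $\eta>0$ the compact sets $\{\mu\in\mathcal V:\mu(A_{n,m})\ge\eta\}$ decrease and have empty intersection.

(1) By (\ref{eq:dini}) we can choose the grid recursively such that $A_k:=A_{n_k,n_{k+1}}$ satisfies $\mu(A_k)\le2^{-k}$ for all $\mu\in\W$. We have
\[
\Phi\le M+\sup_k V_{n_k}\mathbf 1_{A_k}.
\]
Hence $\mu(\Phi>M+V_{n_l})\le2^{-l}$ for all $l$, and (\ref{eq:tight}) yields \eqref{eq:D}. Under the additional assumption each $V_n^2$ is uniformly integrable. We can then also arrange that $\E_\mu[V_{n_k}^2\mathbf 1_{A_k}]\le2^{-k}$, which gives $\E_\mu[\Phi^2]\le(M+1)^2$.

(2) Let $\eta>0$. Choose $M$ with $\mu(M\le\|\zeta\|<\infty)<\eta$ for all $\mu\in\W$, and $l$ with $l^{-2}\le\eta$. The sets
\[
\W_n:=\{\mu\in\W:\mu(V_n\ge M)\ge\eta\}
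\]
are closed. By the choice of $M$ no $\mu\in\W_n$ has $\mu(\ell^2)=1$, so all of them have $\mu(\ell^2)=0$. By (\ref{eq:dini}) there is $g(n)>n$ with $\mu(A_{n,g(n)})\le\eta2^{-n}$ for all $\mu\in\W_n$. The set
\[
K:=C_l\cap\bigcap_n\big(\{V_n\le M\}\cup\{V_{g(n)}\ge2V_n\}\big)
\]
is compact. If $M<\|h\|<\infty$, then $V_n(h)>\max\{M,\|h\|/2\}$ for large $n$, so $h\notin K$. Thus $K$ is tame.

Fix $\mu\in\W$. The events $\{V_n\ge M\}$ increase with $n$, so their union over those $n$ with $\mu\notin\W_n$ has probability at most $\eta$. The union of the sets $A_{n,g(n)}$ over the remaining $n$ also has probability at most $\eta$. Therefore $\mu(K)\ge1-3\eta$, and lemma \ref{lem:tame} applies.
\end{proof}

\section{The \Bak{} veto for general classes of distributions}\label{sec:veto}

Let $\Lambda:=\{\lambda\in\ell^1:\lambda_j\ge0\text{ for all }j\}$, a complete metric space with the $\ell^1$-distance. For $\lambda\in\Lambda$ let $\nu_\lambda$ be the distribution of $\zeta$ when the $\Xi_j\sim\mathcal N(0,\lambda_j)$ are independent. This is Gaussian noise with values in $\mathbb H_2$. Convergence w.r.t.\ a single distribution is not affected by rescaling, so we need not normalize $\lambda$.

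\begin{Thm}\label{thm:main}
Let $T$ be compact with nonclosed range, let $R$ satisfy assumption \ref{ass:R} and let $\W\subseteq\Pc$ be any class.
\begin{enumerate}
\item The following statements are equivalent, and they hold for every finite class.
\begin{compactenum}[(a)]
\item $\W$ satisfies the doubling condition \eqref{eq:D}.
\item There is a proper choice $\alpha$ such that $(R,\alpha)$ is convergent w.r.t.\ $\W$.
\item There is a finite data method which is convergent w.r.t.\ $\W$.
\end{compactenum}
\item If $\W$ is closed, a positive choice $\alpha$ with $(R,\alpha)$ convergent w.r.t.\ $\W$ exists if and only if
\[
\mu(\ell^2)=0\qquad\text{for all }\mu\in\W .
\]
The condition is necessary for nonclosed classes too. If it holds, $\W$ is closed and each $\Xi_j^2$ is uniformly integrable over $\W$, then $\alpha$ can be chosen such that for all compact $\mathcal K\subseteq\ell^2$
\begin{equation}\label{eq:mse}
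\lim_{\delta\to0}\ \sup_{x\in\mathcal K}\ \sup_{\mu\in\W}\ \E_\mu\big[\|R_{\alpha(Z_\delta)}Z_\delta-x\|^2\big]=0 .
\end{equation}
\item If any method is convergent w.r.t.\ $\W$, then \eqref{eq:B} holds. If $\W$ is closed and $\mu(\ell^2)\in\{0,1\}$ for all $\mu\in\W$, then \eqref{eq:B}, \eqref{eq:D} and the existence of a convergent method are equivalent.
\item For every method $S$, the set of $\lambda$ such that $S$ is convergent w.r.t.\ $\{\nu_\lambda\}$ is meager in $\Lambda$.
\end{enumerate}
\end{Thm}

\begin{Ex}[Gaussian noise]\label{ex:gauss}
For centered Gaussian noise with arbitrary correlations put $\tau(\mu):=\sum_j\E_\mu[\Xi_j^2]/s_j^2$. If $\tau(\mu)=\infty$, diagonalizing the covariance of $P_n\zeta$ gives $\E[e^{-V_n^2}]\le(1+2\E[V_n^2])^{-1/2}\to0$, so $\mu(\ell^2)=0$. If $\tau(\mu)<\infty$, then $\mu(\ell^2)=1$ and $\E\|\zeta\|^4\le3\tau(\mu)^2$. The Paley--Zygmund inequality then gives $\mu(\|\zeta\|^2\ge\tau(\mu)/2)\ge1/12$. Together with Markov's inequality this shows that \eqref{eq:B} holds exactly if the finite values of $\tau$ on $\W$ are bounded.

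For a closed Gaussian class, this boundedness therefore decides whether a convergent method exists. A convergent positive choice exists if and only if $\tau=\infty$ on $\W$, and then (\ref{eq:mse}) can be achieved. White noise is a special case, with no smoothness required of the data.
\end{Ex}

\begin{Ex}[Stationary noise]
The class of all $\mu\in\Pc$ under which $(\Xi_j)$ is strictly stationary is closed. By Poincar\'e's recurrence theorem, almost surely either $\zeta=0$ or $\limsup_j|\Xi_j|>0$. So $\mu(1\le\|\zeta\|<\infty)=0$, and proposition \ref{prop:closed} gives \eqref{eq:D}. Thus one parameter choice converges uniformly over all stationary noises, including all white noises with i.i.d.\ coefficients. In contrast to \cite[Theorem 2.1]{Jahn}, the noise may be correlated and its distribution may change with $\delta$.
\end{Ex}

\begin{Ex}[Independent white noise]\label{ex:white}
Let the $\Xi_j$ be independent and symmetric with $|\Xi_k|=1$ for one index $k$. For $j\ne k$ let $|\Xi_j|=2^{j/2}$ with probability $2^{-j}$, and $\Xi_j=0$ otherwise. By the Borel--Cantelli lemma $1/s_k\le\|\zeta\|<\infty$ almost surely. Letting $k$ vary, we see that \eqref{eq:B} fails for the class of centered noises with independent coefficients of variance one. So the veto holds for all methods already on this class. This contains the veto in \cite[Theorem 4.1 (1)]{Becker}.
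\end{Ex}

\begin{Rem}[No universal method]
The sequences $\lambda$ with $\sum_j\lambda_j/s_j^2=\infty$ form a dense $G_\delta$ set in $\Lambda$. Each of them admits a convergent positive choice by example \ref{ex:gauss}. By conclusion \ref{conc:finite} and proposition \ref{prop:suff} below, any countable family of distributions is even served by one method, with convergence for each member. Part (4) shows that some prior knowledge of the distribution is nevertheless indispensable.
\end{Rem}

We prepare the proof with three propositions. The first concerns a penalized form of the quasi-optimality criterion \cite{TG}, applied to subsampled cut-off levels as in \cite{BR}.

\begin{Def}[The parameter choice]\label{def:rule}
Let a grid satisfying \eqref{eq:D} be given and put $\alpha_k:=\bar\alpha/k$. Passing to a subsequence of the grid does not increase $\Phi$, because $V_n$ increases with $n$. By (\ref{eq:HS}) we may thus assume that
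\begin{equation}\label{eq:thin}
\sum_{j>n_k}q_j(\alpha_k)^2s_j^{-2}\le2^{-k}\qquad\text{for all }k.
\end{equation}
We set
\[
J_k(z):=\|P_{n_{k+1}}z-P_{n_k}z\|+\frac1k,\qquad J_*(z):=\inf_kJ_k(z).
\]
If $J_*(z)>0$, let $\hat\alpha(z):=\alpha_k$ for the smallest $k$ with $J_k(z)\le2J_*(z)$. Otherwise let $\hat\alpha(z):=0$.

For $n\ge n_2$ let $\hat S_n(z):=P_{n_k}z$, where $k$ is the smallest minimizer of $J_k(z)$ among the indices with $n_{k+1}\le n$. For $n<n_2$ let $\hat S_n:=0$.
\end{Def}

\begin{Prop}[Sufficiency]\label{prop:suff}
Let $\W$ satisfy \eqref{eq:D}.
\begin{compactenum}
\item The choice $\hat\alpha$ is proper, and $(R,\hat\alpha)$ and $(\hat S_n)$ are convergent w.r.t.\ $\W$.
\item If $\sup_{\mu\in\W}\E_\mu[\Phi^2]<\infty$, then $\hat\alpha$ satisfies (\ref{eq:mse}).
\item If $\mu\in\W$ and $\mu(\ell^2)=0$, then $\hat\alpha(Z_\delta)>0$ almost surely for all $x\in\ell^2$ and $\delta>0$.
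\end{compactenum}
\end{Prop}

\begin{proof}
Each $J_k$ is continuous on $\Sq$. Hence the rules are Borel measurable and $J_*$ is upper semicontinuous. Since $J_*=0$ on $\ell^2$ and $\hat\alpha\le2\bar\alpha J_*$, the choice is proper with data space $\Sq$.

Below, $J_k$, $J_*$ and $\hat\alpha$ are evaluated at $Z_\delta$, and $V_n$ and $\Phi$ at $\zeta$. Put $b_k:=\|x-P_{n_k}x\|$. The definition of $\Phi$ and the triangle inequality give, for all $k$ simultaneously,
\begin{equation}\label{eq:key}
\delta V_{n_k}\le\delta(V_{n_{k+1}}-V_{n_k})+\delta\Phi\le\delta\|(P_{n_{k+1}}-P_{n_k})\zeta\|+\delta\Phi\le J_k+b_k+\delta\Phi .
\end{equation}
Let $\Gamma:=\sup_k\|R_{\alpha_k}(\zeta-P_{n_k}\zeta)\|$. By (\ref{eq:thin}) we have $\E_\mu[\Gamma^2]\le1$. Further let
\[
\omega_x(t):=\sup_{k\ge1/t}\big(\|R_{\alpha_k}x-x\|+2\gamma b_k\big)\quad\text{for }t>0,\qquad\omega_x(0):=0 .
\]
This function is nondecreasing and bounded by $(1+3\gamma)\|x\|$. The operators $R_{\alpha_k}$ and $P_{n_k}$ are uniformly bounded on $\ell^2$ and converge strongly to the identity. So $\omega_x(t)\to0$ as $t\to0$, uniformly for $x$ in compact sets.

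We have $\|R_{\alpha_k}Z_\delta-x\|\le\|R_{\alpha_k}x-x\|+\gamma\delta V_{n_k}+\delta\Gamma$ and $\|P_{n_k}Z_\delta-x\|\le b_k+\delta V_{n_k}$. From (\ref{eq:key}) and $k\ge1/J_k$ we obtain
\begin{equation}\label{eq:both}
\max\big\{\|R_{\alpha_k}Z_\delta-x\|,\ \|P_{n_k}Z_\delta-x\|\big\}\le\omega_x(J_k)+\gamma J_k+\delta(\gamma\Phi+\Gamma).
\end{equation}
If $J_*=0$, then $J_k\to0$ along a sequence of indices tending to infinity, and (\ref{eq:key}) gives $\|\zeta\|\le\Phi$. As $\Phi<\infty$ almost surely, this proves (3). It also shows that $\|R_0Z_\delta-x\|\le\delta\Phi$ if $J_*=0$. So in all cases
\begin{equation}\label{eq:err}
\|R_{\hat\alpha}Z_\delta-x\|\le\omega_x(2J_*)+2\gamma J_*+\delta(\gamma\Phi+\Gamma).
\end{equation}
For every $m$ we have
\begin{equation}\label{eq:Jm}
J_*\le J_m\le b_m+\frac1m+\delta V_{n_{m+1}} .
\end{equation}
Choose first $m$ large and then $\delta$ small. By (\ref{eq:tight}) we get $\E_\mu[J_*^2]\to0$, uniformly in $\mu$ and for $x$ in compact sets. By \eqref{eq:D}, $\delta(\gamma\Phi+\Gamma)\to0$ in probability, uniformly over $\W$. Now (\ref{eq:err}) yields the convergence of $(R,\hat\alpha)$. Since $\omega_x$ is bounded, it also yields (2).

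Finally, for $n\ge n_{m+1}$ the index $k$ used by $\hat S_n$ satisfies $J_k\le J_m$. So (\ref{eq:both}) gives
\[
\sup_{n\ge n_{m+1}}\|\hat S_n(Z_\delta)-x\|\le\omega_x(J_m)+\gamma J_m+\delta(\gamma\Phi+\Gamma),
\]
and the convergence of $(\hat S_n)$ follows from (\ref{eq:Jm}).
\end{proof}

\begin{Prop}[Necessity]\label{prop:nec}
Each of the statements (b) and (c) in theorem \ref{thm:main} implies \eqref{eq:D}.
\end{Prop}

\begin{proof}
In both cases we construct tame sets as required by lemma \ref{lem:tame}.

Assume (b). Let $S$ be the method $(R,\alpha)$ and let $\mathbb D$ be the data space, with its compact sets $D_l$. Let $K_l$ be the closure in $\mathbb D$ of
\[
\{z\in D_l:\|S(z/l)\|\le1\}.
\]
It is compact in $\mathbb D$ and hence in $\Sq$. Convergence at $x=0$ gives $\inf_{\mu\in\W}\mu(K_l)\to1$. Let $h\in K_l\cap\ell^2$ and choose $z^{(i)}\to h$ in $\mathbb D$ with $\|S(z^{(i)}/l)\|\le1$. Properness gives $\alpha(z^{(i)}/l)\to0$, so $S(z^{(i)}/l)\to h/l$ in every coordinate. By Fatou's lemma $\|h\|\le l$, and $K_l$ is tame.

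Assume (c). The maps $S_n$ are merely measurable, so we smooth them. Let $X\in\ell^2$ have independent coordinates $X_j\sim\mathcal N(0,2^{-j})$ and be independent of the noise. Define
\[
G_n(z):=\E\, d\big(S_n(X+z)-X\big),\qquad z\in\Sq .
\]
With $X':=X+P_nz$ the integrand equals $d(S_n(X')-X'+P_nz)$. So $|G_n(z)-G_n(z')|$ is at most $\|P_n(z-z')\|$ plus the total variation distance between $X+P_nz$ and $X+P_nz'$. This is the distance between two translates of a nondegenerate Gaussian measure on $\mathbb R^n$. Hence $G_n$ is continuous on $\Sq$.

We claim that
\begin{equation}\label{eq:Glim}
\lim_{n\to\infty}G_n(h)=d(h)\qquad\text{for all }h\in\ell^2 .
\end{equation}
Fix some $\mu\in\W$. By continuity and dominated convergence there are $\delta_n\in(0,1/n]$ with $\E_\mu|G_n(h+\delta_n\zeta)-G_n(h)|\le1/n$. Since $|d(u+h)-d(h)|\le d(u)$, we get
\[
|G_n(h)-d(h)|\le\frac1n+\E\, d\big(S_n(X+h+\delta_n\zeta)-(X+h)\big).
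\]
The right side tends to zero by remark \ref{rem:avg}, which proves the claim.

The sets $K_l:=\{z\in C_l: G_n(z/l)\le1/2\text{ for all }n\ge l\}$ are compact. By (\ref{eq:Glim}) every $h\in K_l\cap\ell^2$ has $\|h\|\le l/2$, so they are tame. Markov's inequality gives
\[
\mu(\Sq\setminus K_l)\le l^{-2}+2\,\E\sup_{n\ge l}d\big(S_n(X+\zeta/l)-X\big),
\]
which tends to zero uniformly over $\W$, again by remark \ref{rem:avg}.
\end{proof}

The classic proof of the veto starts from the fact that a convergent method inverts exact data exactly. This does not follow from definition \ref{def:conv}, where $\delta>0$ and the noise need never vanish. We prove a substitute: the exact data which are not inverted exactly form a Haar null set in the sense of Christensen \cite{Chr}.

\begin{Prop}[Exactness on the range]\label{prop:exact}
Let $S$ be convergent w.r.t.\ $\{\mu\}$, where $\mu(\ell^2)>0$. Then there is a random element $X$ of $\ell^2$ such that
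\[
\Prob\big(S(X+h)=X+h\big)=1\qquad\text{for every }h\in\ell^2 .
\]
\end{Prop}

\begin{proof}
Choose $M$ with $\mu(\|\zeta\|\le M)>0$ and let $\mu'$ be $\mu$ conditioned on this event. Let $\zeta'$ and $\zeta^{k,i}$, $k,i\ge1$, have distribution $\mu'$, and let $N_k$ be uniform on $\{1,\dots,k\}$, all of them independent. The series
\[
X:=\sum_{k\ge1}2^{-k}\sum_{i=1}^{N_k}\zeta^{k,i}
\]
converges absolutely in $\ell^2$. Adding $2^{-k}\zeta'$ to $X$ has the same effect on its distribution as replacing $N_k$ by $N_k+1$. The total variation distance between $X$ and $X+2^{-k}\zeta'$ is therefore at most $1/k$. For $f(z):=d(S(z)-z)\in[0,1]$ and $h\in\ell^2$ we obtain
\begin{align*}
\E f(X+h)&\le\frac1k+\E f(X+h+2^{-k}\zeta')\\
&\le\frac1k+2^{-k}M+\E\, d\big(S(X+h+2^{-k}\zeta')-(X+h)\big).
\end{align*}
As $\mu'$ is bounded by a multiple of $\mu$, the last term tends to zero by remark \ref{rem:avg}. Hence $\E f(X+h)=0$.
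\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
(1) Combine propositions \ref{prop:suff} and \ref{prop:nec} with conclusion \ref{conc:finite}.

\smallskip
(2) Let $(R,\alpha)$ be convergent and suppose that $\mu(\ell^2)>0$ for some $\mu\in\W$. Take $X$ from proposition \ref{prop:exact}. Choose $h_j$ with $|h_j|\le2^{-j}$ and $\Prob(X_j=-h_j)=0$. Then almost every realization $z$ of $X+h$ has no vanishing coordinate and satisfies $R_{\alpha(z)}z=z$. Thus $q_j(\alpha(z))=1$ for all $j$. By (\ref{eq:HS}) this forces $\alpha(z)=0$, so $\alpha$ is not positive.

Conversely, let $\W$ be closed with $\mu(\ell^2)=0$ for all $\mu\in\W$. Proposition \ref{prop:closed} (1) gives \eqref{eq:D}. Under uniform integrability it also gives $\sup_{\mu\in\W}\E_\mu[\Phi^2]<\infty$. Replace the value $0$ of $\hat\alpha$ by $\bar\alpha$. By proposition \ref{prop:suff} (3) this changes the reconstruction only with probability zero. The other two parts of that proposition give the assertions.

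\smallskip
(3) Suppose that $S$ is convergent and \eqref{eq:B} fails. Then there are $\eta>0$ and $\mu_k\in\W$ with $\mu_k(k<\|\zeta\|<\infty)\ge\eta$. Apply proposition \ref{prop:exact} to $\mu_1$, and let $\zeta\sim\mu_k$ be independent of the resulting $X$. By Fubini's theorem $S(X+\zeta/k)=X+\zeta/k$ almost surely on the event $\{\zeta\in\ell^2\}$. Hence
\[
\E\, d\big(S(X+\zeta/k)-X\big)\ge\eta\qquad\text{for all }k,
\]
contrary to remark \ref{rem:avg}. For closed classes with $\mu(\ell^2)\in\{0,1\}$, \eqref{eq:B} implies \eqref{eq:D} by proposition \ref{prop:closed} (2), and \eqref{eq:D} yields a convergent method by (1).

\smallskip
(4) Suppose that the set $\mathcal G$ of these $\lambda$ is not meager. We can realize $\nu_\lambda$ as the distribution of $(\sqrt{\lambda_j}\,g_j/s_j)_j$ with independent standard normal $g_j$. By Fubini's theorem the function
\[
p(\lambda):=\nu_\lambda(\|S(\zeta)\|\le1)
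\]
is therefore Borel measurable on $\Lambda$. Put $A:=\{p>1/2\}$. For $\lambda\in\mathcal G$, convergence at $x=0$ gives $p(\lambda/k)\to1$. Thus $\mathcal G\subseteq\bigcup_kkA$, and $A$ is not meager. Borel sets have the Baire property \cite[section 8]{Kec}, so there is a nonempty open $U\subseteq\Lambda$ such that $U\setminus A$ is meager.

The set $U$ contains a finitely supported sequence, and for some $\epsilon>0$ it still contains this sequence after adding $\epsilon e_j$, whatever $j$ is. Since $\epsilon/s_j^2\to\infty$, we find a finitely supported $a\in U$ such that $X\sim\nu_a$ satisfies
\[
\Prob(\|X\|\le2)<1/2 .
\]
Note that $X$ takes values in $\ell^2$.

The map $\lambda\mapsto a+\lambda/k$ sends the dense open set $\{\lambda\in\Lambda:\lambda_j>0\text{ whenever }a_j>0\}$ homeomorphically onto an open subset of $\Lambda$. So preimages of meager sets under this map are meager. Hence there is $\lambda\in\mathcal G$ with $a+\lambda/k\notin U\setminus A$ for all $k$. For large $k$ these points lie in $U$, and consequently $p(a+\lambda/k)>1/2$.

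On the other hand, $\nu_{a+\lambda/k}$ is the distribution of $X+k^{-1/2}\zeta$, where $\zeta\sim\nu_\lambda$ is independent of $X$. As $\lambda\in\mathcal G$, remark \ref{rem:avg} shows that $S(X+k^{-1/2}\zeta)\to X$ in probability. Therefore
\[
\limsup_{k\to\infty}p(a+\lambda/k)\le\Prob(\|X\|\le2)<1/2,
\]
which is a contradiction.
\end{proof}

Two examples show that the restrictions in the theorem are needed.

\begin{Ex}[A closed class with \eqref{eq:B} and no convergent method]\label{ex:sharp}
Choose $w\in\Sq\setminus\ell^2$ with $\sum_js_j^2w_j^2\le1/4$. For $m\ge1$ and indices $j_1<\dots<j_{m+1}$ with $ms_{j_1}\le1/2$, consider the uniform distribution on the $2m$ points
\begin{equation}\label{eq:atoms}
\pm\big(me_{j_i}+w/j_{i+1}\big),\qquad i=1,\dots,m .
\end{equation}
Let $\W'$ consist of all these distributions and of the uniform distribution on $\{w,-w\}$. Let $\W$ be its closure. All these noises are centered and lie in the unit ball of $\mathbb H_2$, and $\mu(\ell^2)=0$ for $\mu\in\W'$.

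To verify \eqref{eq:B} for $\W$, take a convergent sequence of distributions of type (\ref{eq:atoms}). If $m\to\infty$ along a subsequence, then $j_1\to\infty$ along it and the limit is the point mass at zero. Otherwise we may assume that $m$ is constant and that each $j_i$ is constant or tends to infinity. The $i$th pair of points then stays fixed outside $\ell^2$ if $j_{i+1}$ is constant, and tends to zero if $j_i\to\infty$. At most one index $i$ remains, and its pair tends to $\pm me_{j_i}$. So the limit gives $\ell^2\setminus\{0\}$ mass at most $1/m$, carried by points of norm $m$. Hence $\mu(M<\|\zeta\|<\infty)\le1/M$ for all $\mu\in\W$.

Suppose that $S$ is convergent w.r.t.\ $\W'$. Using the noise $\pm w$ and the signals $\pm e_j$, we find $t_j>0$ with $\|S(\pm(e_j+tw))\|>1/2$ for $0<t\le t_j$. Given $m$, choose the indices recursively with $j_{i+1}>\max\{j_i,1/t_{j_i}\}$. For $x=0$ and $\delta=1/m$ the observation is one of the points $\pm(e_{j_i}+w/(mj_{i+1}))$. So the error exceeds $1/2$ with probability one, for every $m$, which is a contradiction.

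Thus $\W'$ shows that closedness cannot be dropped in parts (2) and (3), and $\W$ shows that the zero-one law cannot be dropped in part (3).
\end{Ex}

\begin{Ex}[A noise level encoded at infinity]\label{ex:mark}
Let $\W$ consist of all $\mu\in\Pc$ with $|\Xi_j|\to1$ almost surely. Then $\delta=\lim_js_j|(Z_\delta)_j|$ is a function of the data. So any convergent a priori choice, taken as a step function of $\delta$, gives a convergent positive choice. But $\W$ is dense in $\Pc$, as one sees by replacing all coefficients beyond the $n$th by independent random signs. By conclusion \ref{conc:finite} and example \ref{ex:white} it violates \eqref{eq:D}. Hence properness cannot be omitted from (1b). Here the noise level is encoded in a way that no finite data method can use uniformly over the class.
\end{Ex}

\begin{Rem}[Numerical procedure]
Given $n$ coefficients, the method $\hat S_n$ computes the numbers $J_k$ with $n_{k+1}\le n$ and truncates at the minimizer. This takes $O(n)$ operations and involves no estimate of $\delta$. The thinning (\ref{eq:thin}) is not needed for it. The grid is not explicit in general, but for each fixed distribution with i.i.d.\ coefficients one can take $n_k=5^k$, whatever $T$ is. Indeed, by the strong law of large numbers, almost surely for all large $k$
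\[
V_{n_{k+1}}^2-V_{n_k}^2\ge s_{n_k}^{-2}\sum_{n_k<j\le n_{k+1}}\Xi_j^2\ge3s_{n_k}^{-2}\sum_{j\le n_k}\Xi_j^2\ge3V_{n_k}^2,
\]
so that $\Phi<\infty$ almost surely.
\end{Rem}

\section{Conclusion}

For a closed class of distributions, the statistical \Bak{} veto in the sense of \cite{Becker} holds exactly if some member of the class gives positive probability to the range of the operator. For an arbitrary class, the doubling condition decides whether a proper parameter choice or a finite data method can converge. Whenever one of them does, so does penalized quasi-optimality on a suitable grid. No method serves more than a meager set of the Gaussian distributions $\nu_\lambda$.

\medskip
Two questions remain open. For unrestricted measurable methods we have an exact criterion only for closed classes which obey the zero-one law. In general \eqref{eq:B} is necessary and \eqref{eq:D} is sufficient, and examples \ref{ex:sharp} and \ref{ex:mark} show that neither is a characterization. Is there a useful one between them? Furthermore, we have only studied convergence. Which rates can be attained when the class forces the grid to be very sparse?

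\end{document}
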